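# The Value of Price Control in Networked Markets with Independent Regular Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many online platforms leave prices to their users and collect only commissions and subscriptions. We ask how much profit this forgoes relative to a general mechanism, which may set every price, steer and ration trade, and sell bundles and lotteries. We study a networked market with a continuum of price-taking traders. A buyer's values are linear in any number of private taste parameters, which are independent, regular (or merely quasi-regular), and have finite means. Sellers' private costs may have any distribution with finite means.

The worst-case loss is governed by the *take rate*, the share of buyers' payments that the competing mechanism keeps. As $\rho\to0$, the largest ratio between the profit of a mechanism with take rate at least $\rho$ and the best revenue from commissions and subscriptions is $\ln(1/\rho)+\Theta(\ln\ln(1/\rho))$. The upper bound does not depend on the network, the number of types, or the number of taste parameters. It is achieved by one market-wide commission rate, drawn from a distribution that depends only on $\rho$, together with subscriptions that limit each buyer type's participation to one half. If each seller offers one unit of one good and has a nonatomic, concave cost distribution function, a fixed rule earns $2/9$ of the optimal mechanism's profit and $1/3$ of the first-best welfare.

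*Key words*: Two-sided Markets; Buyer-seller Networks; Platform Fees; Multidimensional Screening

## 1. Introduction

Marketplaces for lodging, freelance work and retail goods usually let supply and demand determine prices. They earn money by keeping a percentage of each transaction and by charging for access. They could do much more. A platform could quote each group of buyers its own price for each seller, hide some offers, or sell packages and opaque products. How much profit is lost by giving up these instruments?

Birge, Candogan, Chen and Saban (2021), henceforth BCCS, study fees on a bipartite compatibility network. In their baseline model a buyer has one private value, which applies to every compatible seller. Under regularity, type-specific fees then reproduce the best prices that the platform could have posted to each type. BCCS close by asking about heterogeneous preferences over sellers, unknown population sizes, and the design of search.

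Private preferences over sellers change the problem. A platform that controls prices has one price per edge of the network, whereas fees provide two parameters per node. The optimal mechanism solves a multidimensional screening problem, for which no general solution is known. Moreover, any change in fees moves the equilibrium prices.

This paper determines the worst-case cost of relying on fees in this setting, including the leading constant. We assume that buyers' values are linear in independent, quasi-regular taste parameters. Buyers may demand several goods and may regard them as complements. There are three main results.

First, the loss is at most logarithmic in the inverse take rate. Suppose that a mechanism keeps at least a share $\rho$ of what buyers pay, and write $L=\ln(1/\rho)$. One commission rate for the whole market, with one subscription per buyer type, earns at least a fraction
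$$\frac{1}{L+O(\ln(L+2))}$$
of that mechanism's profit (Theorem 2). The commission can be drawn at random without looking at the market. Each subscription is set just high enough that at most half of its type joins.

Second, no choice of fees does better to first order. In some unit-demand markets the ratio is at least $1+L+\ln(1+L)$. This holds even if the platform knows the market, may delete edges, and charges each buyer type its own nondecreasing function of the price (Theorem 3). For sellers with one unit and one private cost, the two bounds can be stated in terms of primitives. If supply elasticities are at most $\eta$, the worst-case ratio to the optimal mechanism is $\ln\eta+O(\ln\ln\eta)$ (Proposition 3).

Third, if such sellers have concave cost distribution functions, no randomization is needed. One fixed commission and one fixed participation target secure $2/9$ of the optimal mechanism's profit and $1/3$ of the first-best welfare on every network (Theorem 4).

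The upper bounds rest on an inequality for a single buyer (Theorem 1). It implies that if at least half of the buyers abstain when all options are offered at cost, then no mechanism's profit exceeds four times the expected spending at cost. The inequality allows any dimension and any assignment of costs to options. All proofs are in the appendix.

### 1.1. Literature Review

The study of platform fees goes back to Rochet and Tirole (2003) and Weyl (2010). Our model extends that of BCCS, whose results we cite by their numbers in the working paper. Their published version also allows an additional value for some seller types. A known premium of this kind is a constant taste parameter in our model. Banerjee et al. (2017) and D'Amico-Wong et al. (2024) study control of the network itself, which our benchmark permits.

Several papers evaluate simple fees with one-dimensional private information. Niazadeh et al. (2014) analyze affine fees in bilateral trade. Hu and Zhou (2020) show that a fixed commission earns $3/4$ of the optimal profit under concave supply when the platform sets the price. Bergemann et al. (2023) establish robustness properties of constant markups, and Cachon et al. (2025) compare centralized and decentralized pricing on a service platform.

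In multi-item mechanism design, simple mechanisms earn a constant fraction of the optimal revenue under independence (Babaioff et al. 2020, Rubinstein and Weinberg 2018). Two-part tariffs are central in Armstrong (1999) and Chawla and Miller (2016). Cai and Zhao (2019) obtain a factor of 11 for a constrained-additive buyer when items are costly. The constant-factor results require the ability to tailor item prices to the buyer's distribution. Fees cannot do this, and Theorem 3 shows that no constant factor survives the restriction.

For an additive buyer with independent regular values and no costs, Beyhaghi et al. (2025) show that bundling is an 18-approximation, and Huang (2026) proves the tight factor 2. Huang's work is the closest to Theorem 1. It combines the same consequence of regularity with resampling of one coordinate at a time, and its constant is better than ours in that setting. Theorem 1 permits arbitrary feasibility constraints and costs, for which we need a stronger resampling inequality (Lemma 3).

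We use several other known ideas. Lemma 2 adapts the benchmark of Cai et al. (2016). Lemma 3 uses the covariance form of the Efron and Stein (1981) argument, as in Chatterjee (2008). Limiting participation comes from Roughgarden et al. (2012), and summing revenues over a geometric grid of prices from Balcan et al. (2008). Quasi-regularity appears in Hartline and Roughgarden (2014) and is developed by Feng and Jin (2024).

## 2. Model and Preliminary Results

There are finite sets of goods $\mathcal N$, buyer types $\mathcal B$, and seller types $\mathcal S$. Buyer type $j$ has mass $b_j>0$, and seller type $i$ has mass $s_i>0$. Traders are infinitesimal and risk neutral, with quasilinear utility. The platform observes their types.

A type-$j$ buyer chooses from a finite set $A_j$ of *options*. Option $a$ uses a bundle $x_a\in\mathbb R_+^{\mathcal N}$ and delivers attributes $z_a\in\mathbb R_+^{d_j}$. A buyer with private taste vector $v\in\mathbb R_+^{d_j}$ values it at $v\cdot z_a$. Each $A_j$ contains a null option $\emptyset$, with $x_\emptyset=0$ and $z_\emptyset=0$. We maintain the following assumption.

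**Assumption 1.** *For each buyer type, the coordinates of $v$ are independent and have finite means. Each is quasi-regular: its quantile function $Q$ is such that $Q(q)(1-q)/q$ is nonincreasing on $(0,1)$.*

A distribution is regular if $uQ(1-u)$ is concave in $u$, as BCCS assume. A nonnegative concave function on $(0,1)$ divided by $1-u$ is nondecreasing, so regular distributions are quasi-regular.

A type-$i$ seller supplies a bundle from a finite set $\mathcal Y_i\subset\mathbb R_+^{\mathcal N}$ that contains $0$. She has a private cost function $c:\mathcal Y_i\to\mathbb R_+$ with $c(0)=0$, drawn from any type-specific distribution with finite means. Every good can be supplied by some type. We call sellers *single-cost* if each type supplies at most one unit of one good, at a cost with a nonatomic distribution function $F_i$.

The sets $A_j$ and $\mathcal Y_i$ encode the network. In the baseline model of BCCS, sellers are single-cost, goods correspond to seller types, $d_j=1$, and each compatible seller type is an option with $z_a=1$. Heterogeneous preferences arise when each compatible seller type has its own coordinate of $v$. A further coordinate can add a value common to all sellers. The model also covers random tastes for product characteristics, and packages whose components are worthless separately.

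Our guarantees use a common commission rate $\gamma\ge0$ and buyer subscriptions $\mu_j\ge0$. At prices $p$, a buyer who chooses $a\neq\emptyset$ subscribes and pays $\mu_j+(1+\gamma)p\cdot x_a$. A seller who supplies $y$ receives $p\cdot y$. Charging sellers the rate $\gamma/(1+\gamma)$ instead would be equivalent. Let $X$ and $Y$ denote aggregate demand and supply, and let $m_j$ be the mass of type-$j$ subscribers.

**Definition 1.** A *competitive equilibrium* under $(\gamma,\mu)$ consists of prices $p\ge0$ and optimal, possibly randomized, choices of the traders such that $X\le Y$ and $p\cdot(Y-X)=0$. For $\beta\in(0,1)$, a *$(\gamma,\beta)$-equilibrium* is a vector $\mu$ and a competitive equilibrium under $(\gamma,\mu)$ in which $m_j\le\beta b_j$ for all $j$, with equality whenever $\mu_j>0$.

The platform's revenue is $V=M+\gamma S$, where $M=\sum_j\mu_jm_j$ is subscription income and $S=p\cdot X$ is sellers' receipts.

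**Proposition 1.** *For all $\gamma\ge0$ and $\beta\in(0,1)$, a $(\gamma,\beta)$-equilibrium exists. Its prices and subscriptions solve a convex program in $|\mathcal N|+|\mathcal B|$ variables. If all taste coordinates are nonatomic, every competitive equilibrium under the resulting fees yields the same revenue.*

Let $V_{opt}$ be the supremum of equilibrium revenues when, as in BCCS, every buyer type and every seller type may be charged its own commission and subscription. We compare it with the following benchmark.

**Definition 2.** A *mechanism* assigns a lottery over choices and a payment to each type and each report of private information. Truthful reporting must be optimal and give nonnegative expected utility, and aggregate demand must not exceed aggregate supply. If buyers pay $G$ in total and sellers receive $K$, the *profit* is $\Pi=G-K$ and the *take rate* is $\Pi/G$.

Let $\Pi_{opt}$ be the supremum of profits over all mechanisms, and $\Pi_\rho$ the supremum over those with $\Pi\ge\rho G$. The *value of price control* is
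$$\Gamma(\rho)=\sup\ \Pi_\rho/V_{opt},$$
where the supremum is over all markets that satisfy Assumption 1 and have $\Pi_\rho>0$.

## 3. Revenue Guarantees via a Common Commission

We first bound what any mechanism can earn from one buyer type at given costs (Section 3.1). We then let prices adjust and obtain the guarantee for the market (Section 3.2).

### 3.1. Bounding the Profit from One Buyer Type

Fix a buyer type. A *tariff* $t$ assigns a charge $t_a\ge0$ to each option, with $t_\emptyset=0$. The buyer's surplus and its distribution function are
$$g(v)=\max_a\,(v\cdot z_a-t_a),\qquad H(s)=\Pr(g(v)\le s).$$
Fix optimal, possibly randomized, choices $a(v)$, and let $\tau(v)$ be the expected charge paid by a buyer with tastes $v$. Let $\pi(t)$ be the supremum of expected profit, over incentive compatible and individually rational mechanisms, of a monopolist who can obtain each option $a$ at cost $t_a$.

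**Theorem 1.** *Under Assumption 1, every tariff with $H(0)>0$ satisfies*
$$\pi(t)\le \mathbb E\!\left[\frac{\tau(v)}{H(g(v))^2}\right].$$

The right side involves only the behavior of buyers who are charged cost. The proof separates the contribution of a buyer's most important taste parameter from the rest of her surplus. Incentive constraints limit how much of the first part can be extracted. A resampling argument bounds the extractable amount and the remaining surplus together.

**Corollary 1.** *Let $t^0$ be a tariff, and add a subscription $\mu$ to every nonnull option. If at most a fraction $\beta<1$ of buyers subscribe under optimal choices $a(v)$, then*
$$\pi(t^0)\le\frac{\mu}{1-\beta}+\frac{\mathbb E[t^0_{a(v)}]}{(1-\beta)^2}.$$

With zero costs, the optimal revenue is therefore at most twice the median value of the buyer's favorite option. Selling access at that median earns a quarter of the optimum.

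The factor two is exact. Let $\xi$ satisfy $\Pr(\xi>s)=1/(1+s)$, and consider two options with values $1$ and $\min\{\xi,h\}$, where $h>1$. The median is $1$, while the prices $1$ and $h$ earn $2h/(1+h)$, which tends to $2$.

### 3.2. Impact of the Take Rate

Corollary 1 compares optimal profit with gross payments. When margins are thin, the platform may be able to keep only a share of order $\rho$ of those payments, so the corollary alone loses a factor of order $1/\rho$. To obtain a logarithm, we compare two tariffs.

**Proposition 2.** *Under Assumption 1, let $t$ be a tariff with $H(0)\ge1/2$, and let $R=\mathbb E[\tau(v)]$. Let $\hat t$ be any other tariff, with surplus function $\hat g$. Let $D=\mathbb E[\hat t_{a(v)}]$ be the cost under $\hat t$ of the choices made under $t$. For $\varepsilon\in(0,1/2]$,*
$$(1-\varepsilon)\,\pi(\hat t)\le \mathbb E[\hat g(v)-g(v)]+\varepsilon D+10\big(1+\ln(1/\varepsilon)\big)R .$$

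We take $t$ from an equilibrium with a high commission and $\hat t$ from one with a very low commission. The tariffs need not be ordered, which matters because a lower commission can raise what buyers pay for some goods. The first term on the right is a change in surplus. Summed across the market, and combined with the change in sellers' surplus, it is bounded by the revenues at intermediate commission rates.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\rho\in(0,1]$ and $\varepsilon\in(0,1/2]$. Let $n=\lceil\varepsilon^{-1}\ln(4/(\varepsilon\rho))\rceil$ and $\gamma_\ell=4e^{-\ell\varepsilon}$ for $\ell=0,\dots,n$. Let $V_\ell$ be the revenue in any $(\gamma_\ell,1/2)$-equilibrium. Then*
$$(1-\varepsilon)^3\,\Pi_\rho\le \big(14+13\ln(1/\varepsilon)\big)V_0+\varepsilon\sum_{\ell=1}^nV_\ell+V_n. \tag{1}$$
*In particular, drawing the commission with probabilities proportional to the weights in (1) gives expected revenue at least*
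$$\frac{(1-\varepsilon)^3\,\Pi_\rho}{\ln(1/\rho)+14\ln(1/\varepsilon)+17}. \tag{2}$$

The best rate on the grid does at least as well as the random one. Setting $\varepsilon=1/(L+2)$ gives $\Gamma(\rho)\le L+O(\ln(L+2))$. The additive constants in (2) are large and have not been optimized, so the bound identifies a growth rate and is loose at moderate take rates.

The distribution of the commission uses no information about the network, the populations, or the value and cost distributions. Subscriptions are determined by participation rates. They must be allowed to vary by type, since Proposition 3 of BCCS shows that fully homogeneous fees can lose an unbounded factor even with uniform distributions.

## 4. Suboptimality of All Commission/Subscription Schemes

One might hope to remove the logarithm with richer fees. We show that this is impossible (Section 4.1), and then express the loss in terms of supply (Section 4.2).

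### 4.1. Type-Specific and Nonlinear Fees

Consider unit-demand buyers and unit-supply sellers, with one price $p_i$ per seller type. Call a feasible outcome *price-monotone* if it satisfies three conditions:

- A type-$j$ buyer who purchases from type $i$ pays $T_j(p_i)$, where $T_j$ is nondecreasing.
- Buyers who do not purchase pay nothing.
- No trader has negative utility.

Every equilibrium under commissions and subscriptions is price-monotone. This remains true if the platform deletes edges or imposes arbitrary charges on sellers.

**Theorem 3.** *Let $\rho\in(0,1)$, and let $r(\rho)>1$ solve $r-\ln r=1+\ln(1/\rho)$. For every $r\in(1,r(\rho))$, there is a market in which $\Pi_\rho$ exceeds $r$ times the revenue of every price-monotone outcome. In this market, buyers have unit demand and independent regular values for the seller types, and each seller has one unit at cost $1$.*

In the construction, the best markup varies from edge to edge. Fees force all buyer types to agree on which sellers are cheaper, so they cannot follow this variation. Since $r(\rho)>1+L+\ln(1+L)$, Theorems 2 and 3 give the following.

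**Corollary 2.** *For $\rho\in(0,1)$ and $L=\ln(1/\rho)$,*
$$1+L+\ln(1+L)\le\Gamma(\rho)\le L+O(\ln(L+2)).$$

Thus a market-independent commission has the same worst-case ratio, to first order, as the best fees of a fully informed platform.

The construction also shows that quasi-regularity cannot simply be dropped. Replacing each value $v_i$ by $(v_i-1)^+$ and each cost by $0$ preserves independence and the ratio, and makes the take rate $1$.

### 4.2. Supply Elasticity

The take rate is a property of a mechanism. For single-cost sellers it can be replaced by a property of the market. We say that supply has *elasticity at most $\eta$* if every $F_i(w)/w^\eta$ is nonincreasing in $w>0$.

**Proposition 3.** *Suppose Assumption 1 holds and sellers are single-cost, with elasticity at most $\eta>0$. Then $\Pi_{opt}=\Pi_{1/(1+\eta)}$. As $\eta\to\infty$, the supremum of $\Pi_{opt}/V_{opt}$ over such markets differs from $\ln\eta$ by $O(\ln\ln\eta)$.*

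In these markets, price control can multiply profit by a large factor only if supply is very elastic.

## 5. Welfare and Revenue under Concave Supply

BCCS use concave seller distributions in their bounds for homogeneous fees and for welfare (Propositions 4(i) and 7(iii)). Those bounds also require convex buyer distributions and identical distributions on each side. We need neither requirement, and our benchmark is the optimal mechanism.

Let $W$ denote equilibrium welfare, which is buyers' total value less sellers' total cost. Let $W_{opt}$ be its supremum over all feasible allocations.

**Theorem 4.** *Suppose Assumption 1 holds, and consider any $(3,1/3)$-equilibrium.*

*(i) If sellers are single-cost and every $F_i$ is concave on $[0,\infty)$, then $V\ge\frac29\Pi_{opt}$ and $W\ge\frac13W_{opt}$.*

*(ii) Suppose each seller supplies at most one unit, chosen from a type-specific set of goods. If her costs for these goods are independent, with nonatomic distribution functions that are concave on $[0,\infty)$, then $V\ge\frac3{25}\Pi_{opt}$ and $W\ge\frac14W_{opt}$.*

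Under this rule the platform keeps three quarters of what buyers spend on goods and admits at most a third of each buyer type. With one good per edge, part (ii) covers matching markets in which both sides have private preferences over partners. By contrast, revenue-maximizing fees can destroy almost all welfare even when costs are uniform (BCCS, Proposition 7(i)).

## 6. Conclusion

With independent quasi-regular tastes, the worst-case value of price control grows as the logarithm of the inverse take rate. For a given take rate it is bounded uniformly over networks and over the dimension of private information. One common commission, combined with participation targets, attains the optimal leading constant.

Several questions remain. We have not determined the coefficient of the second-order term in Corollary 2, or the exact value of $\Gamma$ at moderate take rates. Our proofs use the independence of taste parameters, and it would be useful to know which kinds of dependence are harmless. Finally, the model assumes price-taking traders, and thin markets may behave differently.

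# Appendix

## A. Auxiliary Results

### A.1. Equilibria and Mechanisms

Write $\lambda=1+\gamma$, and let $P=\lambda p$ be the prices that buyers face. Define
$$g_j(v;P,\mu_j)=\max_{a\in A_j}\big(v\cdot z_a-P\cdot x_a-\mu_j\mathbf 1\{a\ne\emptyset\}\big),$$
$$\Sigma_\lambda(P)=\sum_is_i\,\mathbb E\max_{y\in\mathcal Y_i}\big(P\cdot y-\lambda c(y)\big),$$
$$\Psi_\lambda(P,\mu)=\sum_jb_j\big(\mathbb E\,g_j(v;P,\mu_j)+\beta\mu_j\big)+\Sigma_\lambda(P).$$
Consider any choices of the traders, with total buyer value $B$ and total seller cost $C$. Bounding each maximum by its value at the given choice yields
$$\Psi_\lambda(P,\mu)\ge B-\lambda C+P\cdot(Y-X)+\sum_j\mu_j(\beta b_j-m_j). \tag{3}$$
Equality holds if and only if almost all choices are optimal at $(P,\mu)$. In particular, $\Psi_\lambda=B-\lambda C$ at a $(\gamma,\beta)$-equilibrium.

**Proof of Proposition 1.** The function $\Psi_\lambda$ is finite and convex. It is coercive on the nonnegative orthant, because $\beta>0$ and every good can be supplied. Hence it has a minimizer there.

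The subgradients of the expectation of an integrable, finite convex function are the expectations of its measurable subgradient selections (Rockafellar and Wets 1982). The subgradients of $\Psi_\lambda$ are therefore the vectors $(Y-X,(\beta b_j-m_j)_j)$ generated by randomized optimal choices. A point minimizes $\Psi_\lambda$ on the orthant exactly when some subgradient is nonnegative and orthogonal to that point. These are the conditions of Definition 1.

Now suppose tastes are nonatomic. Let $P'$ come from another competitive equilibrium under the same fees. Applying (3) with the original choices gives
$$\Psi_\lambda(P',\mu)\ge\Psi_\lambda(P,\mu)+P'\cdot(Y-X)\ge\Psi_\lambda(P,\mu).$$
By symmetry equality holds, so the original choices are also optimal at $P'$.

Fix a buyer type, with surplus functions $g_P$ and $g_{P'}$. Its tastes are supported on a box, because quasi-regular quantile functions are continuous (Section A.2). Hyperplanes have probability zero. The two piecewise affine functions therefore have equal gradients on a dense subset of the box, and so differ by a constant on it. A positive mass of buyers chooses $\emptyset$, so the constant is zero.

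The payments $v\cdot\nabla g-g$ thus agree almost surely. When $\mu_j>0$, a buyer subscribes exactly when her payment is positive. Hence $M$ and $S$ agree in the two equilibria. Q.E.D.

Let $\pi_j(P)$ denote $\pi(t)$ for type $j$ and the tariff $t_a=P\cdot x_a$.

**Lemma 1.** *Consider a mechanism with aggregate supply $Y^\dagger$. For all $P\ge0$ and $\lambda\ge1$,*
$$G-\lambda K\le\sum_jb_j\pi_j(P)+P\cdot Y^\dagger-\lambda K\le\sum_jb_j\pi_j(P)+\Sigma_\lambda(P).$$

**Proof.** If $X^\dagger\le Y^\dagger$ is the mechanism's demand, then $G-P\cdot X^\dagger\le\sum_jb_j\pi_j(P)$ by the definition of $\pi_j$. This gives the first inequality. The second holds because individual rationality makes $K$ at least the sellers' total cost. Q.E.D.

We also use the characterization of Myerson (1981) for a single-cost seller. Her probability of selling, $y(c)$, is nonincreasing, and her payment is at least $cy(c)+\int_c^\infty y$. Writing $y(c)=\Pr(w\ge c)$ almost everywhere gives a random price $w\ge0$ such that
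$$\text{type } i \text{ supplies } s_i\mathbb E[F_i(w)] \text{ and receives at least } s_i\mathbb E[wF_i(w)]. \tag{4}$$

### A.2. One Buyer Type

Fix a buyer type and a tariff $t$, with $g$, $H$ and $\tau$ as in Section 3.1. The function $g$ is convex, nonnegative and nondecreasing. Let $z(v)$ be the expected attribute vector of the chosen option. Then
$$g(w)\ge w\cdot z(v)-\tau(v)\ \text{ for all } w,\qquad\text{with equality at } w=v. \tag{5}$$

Write $v=Q(q)=(Q_k(q_k))_k$, with $q$ uniform on $(0,1)^d$. Each $Q_k$ is nondecreasing and $Q_k(q_k)(1-q_k)/q_k$ is nonincreasing. Hence $Q_k$ is locally Lipschitz, and almost everywhere
$$\psi_k:=v_k-q_k(1-q_k)Q_k'(q_k)\in[0,v_k].$$

We use the following *envelope formula*. Suppose $U(w)\ge U(v)+(w-v)\cdot z^\dagger(v)$ for all $v$ and $w$, where $z^\dagger$ is bounded and nonnegative. Then $q_k\mapsto U(Q(q))$ is nondecreasing and locally Lipschitz, with derivative $z_k^\dagger Q_k'$ almost everywhere. This follows by applying the inequality on both sides of a point of differentiability. By (5), the formula applies to $g$ and $z$.

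Let $v^{-k}$ be $v$ with coordinate $k$ set to zero. Let $k^*$ be the smallest index that minimizes $g(v^{-k})$, and define
$$g^-(v)=g(v^{-k^*}),\qquad J=g(v)-g^-(v).$$
Let $\tilde v$ be $v$ with coordinate $k^*$ replaced by $\psi_{k^*}$. Put $\zeta=\psi_{k^*}/v_{k^*}\in[0,1]$, with $\zeta=0$ if $v_{k^*}=0$. Applying (5) at $w=v^{-k^*}$, we have
$$\tilde v=(1-\zeta)v^{-k^*}+\zeta v,\qquad 0\le J\le v_{k^*}z_{k^*}(v),\qquad \zeta J\le\psi\cdot z(v). \tag{6}$$

**Lemma 2.** *Every tariff $\hat t$, with surplus function $\hat g$, satisfies $\pi(\hat t)\le\mathbb E\,\hat g(\tilde v)$.*

**Proof.** Consider a mechanism that gives a buyer expected attributes $z^\dagger(v)$ and utility $U(v)\ge0$, at expected cost $t^\dagger(v)$ under $\hat t$. Incentive compatibility implies the hypothesis of the envelope formula.

Fix $k$ and the other quantiles. Raising $v_k$ leaves $g(v^{-k})$ unchanged and cannot lower $g(v^{-l})$ for $l\ne k$. The set of $q_k$ for which $k^*=k$ is therefore empty or an interval with endpoints $q^0$ and $1$. On this interval, $U\ge\int_{q^0}^{q_k}z_k^\dagger Q_k'$. By Fubini's theorem,
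$$\int_{q^0}^1U\,dq_k\ge\int_{q^0}^1(1-q_k)Q_k'z_k^\dagger\,dq_k\ge\int_{q^0}^1(v_k-\psi_k)z_k^\dagger\,dq_k .$$
Averaging over the other quantiles and summing over $k$ gives $\mathbb EU\ge\mathbb E[(v-\tilde v)\cdot z^\dagger]$. The profit is thus
$$\mathbb E[v\cdot z^\dagger-U-t^\dagger]\le\mathbb E[\tilde v\cdot z^\dagger-t^\dagger]\le\mathbb E\,\hat g(\tilde v).$$
Q.E.D.

Let $v'$ be an independent copy of $v$, and let $v^{(k)}$ be $v$ with coordinate $k$ replaced by $v_k'$.

**Lemma 3.** *For every $s\ge0$,*
$$\sum_k\Pr\big(g(v)>s\ge g(v^{(k)})\big)\ge H(s)\Big[\Pr(g(v)>s)+\Pr(g^-(v)>s)\Big].$$

**Proof.** Let $h=\mathbf 1\{g>s\}$ and $f=h+\mathbf 1\{g^->s\}$. Since $g^-\le g$, we have $hf=f$. Hence $\operatorname{Cov}(h,f)=H(s)\mathbb Ef$, which is the right side of the claim.

Changing one coordinate changes $f$ by at most $1$. To see this, suppose $f(w)=0$ and $u$ differs from $w$ only in coordinate $k$. Then $g^-(u)\le g(w^{-k})\le g(w)\le s$, so $f(u)\le1$.

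Let $w^k=(v_1',\dots,v_k',v_{k+1},\dots,v_d)$. Then
$$
\begin{aligned}
\operatorname{Cov}(h,f)&\overset{(a)}=\sum_k\mathbb E\big[h(v)\big(f(w^{k-1})-f(w^k)\big)\big]\\
&\overset{(b)}=\tfrac12\sum_k\mathbb E\big[\big(h(v)-h(v^{(k)})\big)\big(f(w^{k-1})-f(w^k)\big)\big]\\
&\overset{(c)}\le\tfrac12\sum_k\Pr\big(h(v)\ne h(v^{(k)})\big).
\end{aligned}
$$
Here (a) telescopes from $w^0=v$ to $w^d=v'$. Step (b) follows by exchanging $v_k$ and $v_k'$, which turns $v$ into $v^{(k)}$ and exchanges $w^{k-1}$ and $w^k$. Step (c) uses the previous paragraph. By symmetry, the last line equals the left side of the claim. Q.E.D.

Suppose $H(0)>0$. We can represent $g(v)$ in distribution as $H^{-1}(u)$, with $u$ uniform on $(0,1)$. Then $H(g)\ge u$, and $g>s$ exactly when $u>H(s)$. Consequently,
$$\mathbb E\left[\frac{\mathbf 1\{g>s\}}{H(g)^2}\right]\le\int_{H(s)}^1\frac{du}{u^2}=\frac1{H(s)}-1\qquad(s\ge0). \tag{7}$$

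**Lemma 4.** *If $H(0)>0$, then $\mathbb E\,g^-+\mathbb E[\psi\cdot z]\le\mathbb E[\tau/H(g)^2]$.*

**Proof.** All expectations below are finite, since $H\ge H(0)$, $z$ is bounded and $v$ is integrable.

Let $\chi(r)=\int_0^rH(s)^{-2}ds$. This function is Lipschitz, with right derivative $H(r)^{-2}$. Fix all quantiles except $q_k$, and put $\varphi(q_k)=\chi(g(Q(q)))$. Then $\varphi$ is nondecreasing and locally Lipschitz. Taking right derivatives and using the envelope formula gives $\varphi'=z_kQ_k'/H(g)^2$ almost everywhere.

For independent uniform $q_k$ and $q_k'$, we have $\mathbb E(\varphi(q_k)-\varphi(q_k'))^+=\int_0^1r(1-r)\varphi'(r)\,dr$. Averaging over the other quantiles yields
$$\mathbb E\left[\frac{(v_k-\psi_k)z_k}{H(g)^2}\right]=\mathbb E\big(\chi(g(v))-\chi(g(v^{(k)}))\big)^+=\int_0^\infty\frac{\Pr(g(v)>s\ge g(v^{(k)}))}{H(s)^2}\,ds .$$
Summing over $k$,
$$\mathbb E\left[\frac{(v-\psi)\cdot z}{H(g)^2}\right]\overset{(a)}\ge\int_0^\infty\Big(\frac1{H(s)}-1\Big)ds+\int_0^\infty\frac{\Pr(g^->s)}{H(s)}\,ds\overset{(b)}\ge\mathbb E\left[\frac g{H(g)^2}\right]+\mathbb E\,g^- .$$
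Here (a) is Lemma 3, and (b) uses (7) and $H\le1$. Since $v\cdot z-g=\tau$, rearranging gives
$$\mathbb E[\tau/H(g)^2]\ge\mathbb E[\psi\cdot z/H(g)^2]+\mathbb E\,g^-.$$
The claim follows because $\psi\cdot z\ge0$ and $H\le1$. Q.E.D.

## B. Proof of Results in Section 3

**Proof of Theorem 1.** By convexity and (6), $g(\tilde v)\le g^-(v)+\zeta J\le g^-(v)+\psi\cdot z(v)$. Apply Lemma 2 with $\hat t=t$, and then Lemma 4. Q.E.D.

**Proof of Corollary 1.** Let $t$ be $t^0$ with the subscription added. Then $H(0)\ge1-\beta$. Also $\pi(t^0)\le\mu+\pi(t)$, since the cost of each option changes by at most $\mu$.

Apply Theorem 1 after reassigning all buyers with $g(v)=0$ to the null option. By (7),
$$\pi(t)\le\mu\,\mathbb E\left[\frac{\mathbf 1\{g>0\}}{H(g)^2}\right]+\frac{\mathbb E[t^0_{a(v)}]}{(1-\beta)^2}\le\mu\Big(\frac1{1-\beta}-1\Big)+\frac{\mathbb E[t^0_{a(v)}]}{(1-\beta)^2}.$$
Adding $\mu$ proves the claim. Q.E.D.

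**Proof of Proposition 2.** Write $\bar H=1-H$. Lemma 4 and Theorem 1 give
$$\mathbb E\,g^-+\mathbb E[\psi\cdot z]\le4R,\qquad\pi(t)\le4R. \tag{8}$$
A monopolist with costs $t$ who charges cost plus an entry fee $s$ earns at least $s\bar H(s)$. Therefore
$$\bar H(s)\le\min\{1/2,\ 4R/s\}. \tag{9}$$
Let $\Delta=(\hat g(v)-g(v))^+$, and let $Z_k=g(v_ke_k)$, where $e_k$ is the $k$-th unit vector.

*Step 1: Decomposing the benchmark.* We have $\hat g(v^{-k^*})\le\hat g(v)\le\Delta+g^-+J$. It follows that
$$\hat g(v^{-k^*})\le\Delta+g^-+\min\{J,\hat g(v^{-k^*})\}.$$
Convexity of $\hat g$ and (6) then give
$$\hat g(\tilde v)\le\Delta+g^-+\psi\cdot z+\min\{J,\hat g(v^{-k^*})\}.$$
By (6), and by (5) at $w=v_{k^*}e_{k^*}$, we have $J\le v_{k^*}z_{k^*}\le\tau+Z_{k^*}$. Lemma 2 and (8) now imply
$$\pi(\hat t)\le\mathbb E\Delta+5R+I,\qquad\text{where } I=\sum_k\mathbb E\min\{Z_k,\hat g(v^{-k})\}.$$

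*Step 2: Bounding $I$.* The variables $Z_k$ are independent and are at most $g(v)$. Hence $H(s)\le\exp(-\sum_k\Pr(Z_k>s))$. Since $H\ge1/2$, this gives
$$\sum_k\Pr(Z_k>s)\le\ln(1/H(s))\le\tfrac32\bar H(s).$$
Therefore
$$
\begin{aligned}
I&\overset{(a)}\le\frac32\int_0^\infty\bar H(s)\Pr(\hat g(v)>s)\,ds=\frac32\,\mathbb E\min\{g(v'),\hat g(v)\}\\
&\overset{(b)}\le\frac32\int_0^\infty\bar H(s)^2ds+\frac32\int_0^\infty\bar H(s)\Pr(\Delta>s)\,ds .
\end{aligned}
$$
Step (a) uses the independence of $Z_k$ and $v^{-k}$, together with $\hat g(v^{-k})\le\hat g(v)$. Step (b) uses $\hat g(v)\le g(v)+\Delta$ and the subadditivity of $\min\{g(v'),\cdot\}$.

By (9), the first integral in the last line is at most $4R$. With $\delta=2\varepsilon/3$, the second is at most
$$\delta\,\mathbb E\Delta+\int_0^\infty(\bar H(s)-\delta)^+ds\le\delta\,\mathbb E\Delta+\int_\delta^{1/2}\frac{4R}r\,dr=\delta\,\mathbb E\Delta+4R\ln\frac3{4\varepsilon}.$$
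Since $11+6\ln(3/4)<10$, we conclude that
$$\pi(\hat t)\le(1+\varepsilon)\mathbb E\Delta+\big(10+6\ln(1/\varepsilon)\big)R. \tag{10}$$

*Step 3: Removing the positive part.* For $r\in[0,1]$, let $g_r$ be the surplus function of the tariff $t+r\hat t$. Let $D(r)$ be the expected cost under $\hat t$ of optimal choices for that tariff, with $D(0)=D$. The function $r\mapsto\mathbb Eg_r$ is convex, and $-D(r)$ is a subgradient at $r$. Hence $D(r)\le D$.

A monopolist with costs $t$ who charges $t+r\hat t$ earns $rD(r)$, so $D(r)\le4R/r$ by (8). Since $g_1\le\min\{g,\hat g\}$,
$$\mathbb E(g-\hat g)^+\le\mathbb E[g_0-g_1]=\int_0^1D(r)\,dr\le\varepsilon D+4R\ln(1/\varepsilon).$$
Finally, $\mathbb E\Delta=\mathbb E[\hat g-g]+\mathbb E(g-\hat g)^+$. Multiplying (10) by $1-\varepsilon$, using $(1-\varepsilon)(1+\varepsilon)\le1$, and substituting proves the claim. Q.E.D.

**Proof of Theorem 2.** Index the quantities of the $(\gamma_\ell,1/2)$-equilibrium by $\ell$, and write $\Psi_\ell=\Psi_{\lambda_\ell}(P_\ell,\mu_\ell)=B_\ell-\lambda_\ell C_\ell$. Note that $M_\ell=\frac12\sum_jb_j\mu_{\ell j}\le V_\ell$. Sellers' receipts cover their costs, so also $\gamma_\ell C_\ell\le V_\ell$.

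*Step 1: Intermediate commissions.* Apply (3) at the prices and fees of equilibrium $\ell-1$, with the choices of equilibrium $\ell$. This gives $\Psi_{\ell-1}\ge B_\ell-\lambda_{\ell-1}C_\ell$. Hence
$$\Psi_\ell-\Psi_{\ell-1}\le(\gamma_{\ell-1}-\gamma_\ell)C_\ell\le(e^\varepsilon-1)V_\ell.$$
Summing over $\ell$ and using $e^\varepsilon\le1/(1-\varepsilon)$, we obtain
$$\Psi_n-\Psi_0\le\frac\varepsilon{1-\varepsilon}\sum_{\ell=1}^nV_\ell. \tag{11}$$

*Step 2: The two extreme commissions.* For each buyer type, apply Proposition 2 with $t$ equal to the tariff in equilibrium $0$, including the subscription, and with $\hat t_a=P_n\cdot x_a$. Use the equilibrium choices as $a(v)$. At least half of each type abstains, so $H(0)\ge1/2$.

Let $\Sigma=\Sigma_{\lambda_n}(P_n)$, and let $R$ now denote buyers' total payments in equilibrium $0$. From the definitions,
$$
\begin{aligned}
R&=M_0+5S_0\le\tfrac54V_0,\\
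\sum_jb_j\mathbb E\hat g_j&\le\sum_jb_j\big(\mathbb E\,g_j(v;P_n,\mu_{nj})+\mu_{nj}\big)=\Psi_n-\Sigma+M_n,\\
\sum_jb_j\mathbb E\,g_j(v;P_0,\mu_{0j})&=B_0-R=\Psi_0+\lambda_0C_0-R,\\
\sum_jb_jD_j&=P_n\cdot X_0\le P_n\cdot Y_0\le\Sigma+\lambda_nC_0 .
\end{aligned}
$$
Sum the inequalities of Proposition 2 with weights $b_j$, and add $(1-\varepsilon)\Sigma$ to both sides. The terms in $\Sigma$ on the right cancel. The terms in $C_0$ have a nonpositive sum, because $\varepsilon\lambda_n\le\lambda_0$. Therefore
$$(1-\varepsilon)\Big(\sum_jb_j\pi_j(P_n)+\Sigma\Big)\le\Psi_n-\Psi_0+V_n+\tfrac54\big(11+10\ln(1/\varepsilon)\big)V_0. \tag{12}$$

*Step 3: Comparison with a mechanism.* Consider a mechanism with $\Pi>0$ and $\Pi\ge\rho G$. Since $\gamma_n\le\varepsilon\rho$ and $K\le G$,
$$G-\lambda_nK=\Pi-\gamma_nK\ge(1-\varepsilon)\Pi.$$
By Lemma 1, the left side of (12) is at least $(1-\varepsilon)^2\Pi$. Substituting (11) and multiplying by $1-\varepsilon$ gives (1).

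The weights in (1) sum to $n\varepsilon+15+13\ln(1/\varepsilon)$. Moreover, $n\varepsilon\le\ln(1/\rho)+\ln(1/\varepsilon)+\ln4+\frac12$. This proves (2). Q.E.D.

## C. Proof of Results in Section 4

**Proof of Theorem 3.** *Step 1: The market.* Choose $r_1\in(r,r(\rho))$ and put $\alpha=e^{1-r_1}$. The function $xe^{1-x}$ decreases for $x>1$ and equals $\rho$ at $r(\rho)$. Hence $\alpha r_1>\rho$.

Consider a random variable on $[0,1]$ that is at least $s$ with probability $\min\{1,\alpha/s\}$, for $s\le 1$. Its mean is $\alpha(1+\ln(1/\alpha))=\alpha r_1$. Rounding it down to a fine grid gives a variable $\theta$, with finite support $\Theta\subset[0,1)$, such that
$$s\Pr(\theta\ge s)\le\alpha\ \text{ for all } s\ge0,\qquad\bar\theta:=\mathbb E\theta>\max\{\rho,\alpha r\}.$$

There are $n$ seller types, each with mass $1$ and cost $1$. There is one buyer type for each vector $(\theta_1,\dots,\theta_n)\in\Theta^n$. Its mass is the probability of that vector under independent draws of $\theta$. Such a buyer values seller type $i$ at
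$$v_i=\min\{\delta\xi_i,\ 1/(1-\theta_i)\},$$
where $\delta>0$ and the $\xi_i$ are independent, with $\Pr(\xi_i>s)=1/(1+s)$. These values are bounded. They are regular because $uQ(1-u)=\min\{\delta(1-u),\,u/(1-\theta_i)\}$ is concave.

*Step 2: A mechanism.* Offer seller type $i$ at the price $1/(1-\theta_i)$, and buy the required units at the price $1$. Let each buyer take the first offer whose price equals her value, if there is one. She buys from type $i$ with probability $\delta(1-\theta_i)+O(\delta^2)$. For fixed $n$, therefore,
$$G=n\delta+O(\delta^2),\qquad\Pi=n\bar\theta\delta+O(\delta^2).$$
The take rate exceeds $\rho$ when $\delta$ is small.

*Step 3: Price-monotone outcomes.* Relabel the sellers so that $p_1\le\dots\le p_n$. This order is common to all buyer types, so the $\theta_i$ of a random buyer remain independent and identically distributed.

For a buyer type with schedule $T$, put $\sigma_i=1-1/\max\{1,T(p_i)\}$. This sequence is nondecreasing. Sellers receive at least $1$ per unit, so the revenue per buyer of this type is at most
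$$\sum_i(T(p_i)-1)^+\Pr(v_i\ge T(p_i))\le\delta\sum_i\sigma_i\mathbf 1\{\sigma_i\le\theta_i\}.$$

Round each $\sigma_i$ up to the set $\Theta\cup\{1\}$. No term decreases, and terms with $\sigma_i=1$ vanish. For $s\in\Theta$, the indices with $\sigma_i=s$ form an interval $I_s$. Their contribution to the last sum is at most $\alpha|I_s|+2\max_{\ell\le n}|N_s(\ell)|$, where
$$N_s(\ell)=\sum_{i\le\ell}\big(\mathbf 1\{\theta_i\ge s\}-\Pr(\theta\ge s)\big).$$
Doob's inequality gives $\mathbb E\max_\ell N_s(\ell)^2\le4\,\mathbb EN_s(n)^2\le n$. Averaging over buyer types, the revenue is at most
$$\delta\big(\alpha n+2|\Theta|\sqrt n\big). \tag{13}$$
Since $\bar\theta>\alpha r$, the claim follows by taking $n$ large and then $\delta$ small. Q.E.D.

**Proof of Proposition 3.** Consider a mechanism with positive profit and take rate below $1/(1+\eta)$. Then
$$\omega:=\frac{\eta G}{(1+\eta)K}\in(0,1).$$
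Modify the mechanism as follows. Each buyer receives her original outcome with probability $\omega^\eta$, and otherwise receives and pays nothing. In representation (4), replace each price $w>0$ by $\omega w$, and accept a willing seller with probability $\omega^\eta F_i(w)/F_i(\omega w)$. This probability is at most $1$ by the elasticity bound.

Demand and supply are both multiplied by $\omega^\eta$, so the result is a mechanism. Buyers pay $\omega^\eta G$, and the profit is at least
$$\omega^\eta G-\omega^{1+\eta}K=\frac{\omega^\eta G}{1+\eta}.$$
The take rate is thus at least $1/(1+\eta)$. Since $\omega$ maximizes $x^\eta G-x^{1+\eta}K$ over $x\ge0$, the profit is also at least $G-K$. Hence $\Pi_{opt}=\Pi_{1/(1+\eta)}$, and Theorem 2 gives the upper bound on the ratio.

For the lower bound, use the construction in the proof of Theorem 3 with $\alpha=\ln\eta/(1+\eta)$ and with $\bar\theta$ close to $\alpha(1+\ln(1/\alpha))$. Give each seller type mass $\delta$ and cost distribution $F(w)=\min\{1,w^\eta\}$. The mechanism of Step 2 remains feasible, since it buys at most $\delta$ units from each type.

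Individually rational sellers of one type who supply $y$ units receive at least $y-\delta\,\mathbb E[1-c]=y-\delta/(1+\eta)$. Bound (13) therefore increases by $\delta n/(1+\eta)$. The supremum of the ratio is at least
$$\frac{\alpha(1+\ln(1/\alpha))}{\alpha+1/(1+\eta)}=\ln\eta-\ln\ln\eta+O(1).$$
Q.E.D.

## D. Proof of Results in Section 5

**Proof of Theorem 4.** In a $(3,1/3)$-equilibrium, $\sum_jb_j\mu_j=3M$ and $V=M+3S$. Corollary 1 gives
$$\sum_jb_j\pi_j(4p)\le\tfrac32\cdot3M+\tfrac94\cdot4S=\tfrac92M+9S. \tag{14}$$

Let $W_b$ and $W_s=\Sigma_1(p)$ be the equilibrium surpluses of buyers and sellers, so that $W=W_b+W_s+M+3S$. The welfare of any feasible allocation is at most the total surplus that traders could obtain at the prices $4p$ without fees. Removing the subscription raises a type-$j$ buyer's surplus by at most $\mu_j$. Hence
$$W_{opt}\le W_b+3M+\Sigma_1(4p). \tag{15}$$

*Proof of part (i).* Let $p_i$ be the price of the good that type $i$ supplies, so that $S=\sum_is_ip_iF_i(p_i)$. Concavity gives $F_i(xp_i)\le xF_i(p_i)$ for $x\ge1$. Since $x(4-x)\le4$, we have
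$$(4p_i-w)F_i(w)\le4p_iF_i(p_i)$$
for $w\ge p_i$. The same inequality holds for $w\le p_i$ by monotonicity.

By (4), every mechanism therefore satisfies $4p\cdot Y^\dagger-K\le4S$. Lemma 1, with $\lambda=1$, and (14) yield
$$\Pi\le\tfrac92M+13S\le\tfrac92V.$$

For welfare, the same concavity bound gives
$$\Sigma_1(4p)=W_s+\sum_is_i\int_{p_i}^{4p_i}F_i(w)\,dw\le W_s+\tfrac{15}2S.$$
By (15), $W_{opt}\le W_b+W_s+3M+\frac{15}2S\le3W$.

*Proof of part (ii).* Fix a seller type, with cost distributions $F_e$ for its goods $e$, and let $\Phi(x)=1-\prod_e(1-x_e)$. Its expected surplus at prices $p$ is
$$\int_0^\infty\Phi\big((F_e(p_e-s))_e\big)\,ds.$$

The function $\Phi$ is nondecreasing on the unit cube and satisfies $\Phi(x)\le4\Phi(x/4)$. To see the latter, take independent events with probabilities $x_e$ and retain each independently with probability $1/4$. If some event occurs, then a retained event occurs with conditional probability at least $1/4$.

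Concavity gives $F_e(4w)\le4F_e(w)$. Substituting $s=4s'$ in the integral at the prices $4p$ therefore shows that $\Sigma_1(4p)\le16W_s$. Also $W_s\le S$. Lemma 1 and (14) now give
$$\Pi\le\tfrac92M+25S\le\tfrac{25}3V.$$
Finally, $16W_s\le4(W_s+3S)$, so (15) gives $W_{opt}\le4W$. Q.E.D.
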